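# Conjugate Gradient Without Smoothing the L₁ Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The L₁ penalty is often smoothed before conjugate gradient is applied to it. Yet Lee, Lee, Abbeel and Ng (2006) found that, for logistic regression, conjugate gradient did about as well on the exact, non-differentiable objective. In this paper, we ask what the smoothing contributes, and we answer for the Dai–Yuan method with a standard Wolfe line search with parameters $c_1<c_2$. On every convex function with bounded sublevel sets, smooth or not, the error after $k$ iterations is $O(k^{-c_1/(1+c_2)})$, and this exponent is exact. Scheduled restarts improve the rate to $O(1/\sqrt k)$, and to $O(1/k)$ under quadratic growth. On piecewise smooth convex functions with a sharp minimum, the method converges linearly without restarts. Smoothing can destroy this guarantee: on one dataset with two features, the exact penalty gives linear convergence, while the best rate that holds uniformly in the smoothing parameter is $k^{-c_1/(1+c_2)}$.

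## Introduction

The objective of L₁ regularized logistic regression is convex but not differentiable, so the usual guarantees for smooth solvers do not cover it. When Lee et al. (2006) used conjugate gradient as a baseline for their IRLS-LARS algorithm, they therefore replaced the absolute value by two smooth approximations, obtaining CG-epsL1 and CG-Huber. They also ran a third variant, CG-L1, which simply ignores the kinks. It was competitive with the other two, and they gave no explanation. Does CG-L1 converge at all, and is anything gained by smoothing?

Dai and Yuan (1999) introduced a conjugate gradient formula that needs only the weak Wolfe conditions, and proved convergence for objectives with a Lipschitz gradient. Das Gupta et al. (2023) obtained worst-case rates for the classical formulas with exact line search on smooth, strongly convex functions. These results exclude the exact penalty, and the rates become vacuous as the smoothing vanishes.

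Wolfe (1975) designed a conjugate subgradient method for non-differentiable convex functions, which uses null steps and resets. Bethke, Griewank and Walther (2023) studied a descendant of it, and showed that it can only converge to stationary points. Li, Ni and Zhang (2022) modified the update to handle non-Lipschitz gradients. Drori and Taylor (2020) derived an optimal subgradient method with exact line search. Each of these works changes the algorithm.

For unmodified smooth solvers, the known results are partial or negative. Lewis and Overton (2013) observed linear convergence of BFGS on nonsmooth problems. Convergence has been proved in special cases (Guo & Lewis 2018), but there are convex counterexamples (Xie 2026). Gradient descent and scaled memoryless BFGS with Wolfe steps can fail at a single kink (Asl & Overton 2020; 2021).

In this paper, we show that the unmodified Dai–Yuan method converges on all convex problems with bounded sublevel sets, and we determine its worst-case rate exactly. We also prove linear convergence for a class that includes every polyhedral function with a unique minimizer. To our knowledge, neither guarantee was known for any classical conjugate gradient formula. Our worst-case example is a *smoothed* L₁ problem whose exact version is solved at a linear rate.

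We note that Lee et al. do not state which conjugate gradient formula they used. The choice matters, as we show at the end.

## L₁ Regularized Logistic Regression

Given examples $\mathbf x^{(i)}\in\mathbb R^N$ with labels $y^{(i)}\in\{0,1\}$, $i=1,\dots,M$, let $f(\theta)$ be the negative log-likelihood of the logistic model. For $\beta>0$, we minimize

$$F(\theta)=f(\theta)+\beta\sum_{j=1}^N\psi(\theta_j).\tag{1}$$

CG-L1 uses $\psi(x)=|x|$, with the convention $\psi'(0)=0$. CG-epsL1 uses $\psi(x)=\sqrt{x^2+\epsilon}$. CG-Huber uses $\psi(x)=x^2/(2\epsilon)$ for $|x|<\epsilon$, and $\psi(x)=|x|-\epsilon/2$ otherwise.

Our upper bounds apply to any convex $F:\mathbb R^N\to\mathbb R$ with bounded sublevel sets, together with a rule $g(\theta)\in\partial F(\theta)$ for choosing a subgradient. We write $\|\cdot\|$ for the Euclidean norm. Fix a minimizer $\theta^*$ and a starting point $\theta^{(0)}$. Let $G$ and $R$ be the suprema of $\|g(\theta)\|$ and $\|\theta-\theta^*\|$ over the set $\{F\le F(\theta^{(0)})\}$. For problem (1),

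$$G\le\sum_i\|\mathbf x^{(i)}\|+\beta\sqrt N,\qquad R\le 2F(\theta^{(0)})/\beta+N\epsilon,$$

where $\epsilon=0$ denotes the exact penalty. Thus $G$ and $R$ are bounded uniformly over $0\le\epsilon\le1$.

## The Learning Algorithm

### Preliminaries

**Wolfe steps.** Fix $0<c_1<c_2<1$, and write $g_k=g(\theta^{(k)})$. A step $\theta^{(k+1)}=\theta^{(k)}+t_kd_k$ with $t_k>0$ is a *Wolfe step* if

$$F(\theta^{(k+1)})\le F(\theta^{(k)})+c_1t_k\,g_k^\top d_k,\qquad g_{k+1}^\top d_k\ge c_2\,g_k^\top d_k.\tag{2}$$

Suppose that $F$ is differentiable at $\theta^{(k)}$ and $g_k^\top d_k<0$. At the first $t$ where the right derivative along the ray reaches $c_2g_k^\top d_k$, the first inequality holds strictly. Hence a whole interval of slightly longer steps satisfies (2).

For CG-L1, if $\theta^{(k)}$ has no zero coordinate, then only finitely many of these steps create one. So CG-L1, started off the coordinate hyperplanes, can always continue using ordinary gradients. A start on a kink need not admit a Wolfe step.

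### The algorithm

**Algorithm 1** Dai–Yuan conjugate gradient

> Set $d_0=-g_0$.
> **for** $k=0,1,2,\dots$
> &nbsp;&nbsp;Take any Wolfe step from $\theta^{(k)}$ along $d_k$ to obtain $\theta^{(k+1)}$.
> &nbsp;&nbsp;Set $d_{k+1}=-g_{k+1}+\dfrac{\|g_{k+1}\|^2}{d_k^\top(g_{k+1}-g_k)}\,d_k$.
> **end**

We call any resulting sequence a *Wolfe run*. Put $\Delta_k=F(\theta^{(k)})-F(\theta^*)$ and $z_k=\theta^{(k)}-\theta^*$, and note that $\Delta_0\le GR$. A run ends if it reaches a minimizer, so we consider only indices with $\Delta_k>0$.

**A normalized form.** Set $u_{-1}=0$ and define

$$a_k=g_k^\top u_{k-1},\qquad w_k=\frac{1-a_k}{\|g_k\|^2},\qquad u_k=u_{k-1}+w_kg_k.\tag{3}$$

Then $g_k^\top u_k=1$. We claim that $w_k>0$ and $d_k=-u_k/w_k$. This is clear for $k=0$. If it holds for $k-1$, then the second inequality in (2) says that $a_k\le c_2$, so $w_k>0$. The update then reads $d_k=-g_k-\|g_k\|^2u_{k-1}/(1-a_k)=-u_k/w_k$, as claimed.

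With $h_k=t_k/w_k$, the step and the Wolfe conditions become

$$\theta^{(k+1)}=\theta^{(k)}-h_ku_k,\qquad \Delta_k-\Delta_{k+1}\ge c_1h_k,\qquad a_{k+1}\le c_2.\tag{4}$$

In particular, $w_k\ge(1-c_2)/G^2$. Equation (3) is a step of the relaxation method (Agmon 1954) for the inequalities $g_k^\top u\ge1$.

We will use three consequences. The first, which in different notation is the key recurrence of Dai and Yuan, is

$$\|u_k\|^2-\|u_{k-1}\|^2=(1+a_k)w_k=2w_k-\|u_k-u_{k-1}\|^2\le\|g_k\|^{-2}.\tag{5}$$

The second follows from the subgradient inequalities at the two ends of a step:

$$a_{k+1}h_k\le\Delta_k-\Delta_{k+1}\le h_k.\tag{6}$$

For the third, convexity gives $w_i\Delta_i\le(u_i-u_{i-1})^\top z_i$, and summing by parts yields

$$\sum_{i=j+1}^kw_i\Delta_i\le u_k^\top z_k-u_j^\top z_j+\sum_{i=j}^{k-1}h_i\|u_i\|^2.\tag{7}$$

This also holds for $j=-1$, with the terms containing $u_{-1}$ omitted.

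### Convergence and optimality guarantees

Define

$$p=\frac{c_1}{1+c_2}<\frac12,\qquad A=\frac{2p}{1-2p}\sqrt{\frac{1+c_2}{1-c_2}}.$$

The following theorem covers CG-L1, CG-epsL1 and CG-Huber, uniformly in $\epsilon$.

**Theorem 1.** *Every Wolfe run satisfies $\Delta_k\le(\Delta_0+AGR)(k+1)^{-p}$. More generally, for all $0<\nu\le k+1$,*

$$\Delta_k\le\Big(\frac{\nu}{k+1}\Big)^p\Big(\Delta_0+\frac{AGR}{\sqrt\nu}\Big).\tag{8}$$

*Proof.* Let $b=1+c_2$, $W_{-1}=0$ and $W_k=w_0+\dots+w_k$. By (5), $\|u_k\|^2\le bW_k$. For $t\in(W_{k-1},W_k]$, define

$$\Delta(t)=\Delta_k,\qquad u(t)=u_{k-1}+(t-W_{k-1})g_k,$$

and let $S(t)=\int_0^t\Delta$. Since the squared norm is convex, $\|u(t)\|^2\le bt$.

We repeat the summation in (7) with $j=-1$ and with the last weight $w_k$ replaced by $t-W_{k-1}$. This gives

$$\begin{aligned}
S(t)&\le u(t)^\top z_k+\sum_{i<k}h_i\|u_i\|^2\\
&\le R\sqrt{bt}+\frac1p\sum_{i<k}W_i(\Delta_i-\Delta_{i+1})\\
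&=R\sqrt{bt}+\frac1p\big(S(t)-t\Delta(t)\big).
\end{aligned}$$

The second line uses (4) and the bounds on $u$. The third is another summation by parts. Hence $tS'(t)\le(1-p)S(t)+pR\sqrt{bt}$ almost everywhere, that is,

$$\big(t^{p-1}S(t)\big)'\le pR\sqrt b\;t^{p-3/2}.$$

Integrate from any $V\in(0,W_k]$ to $W_k$. Since $S(V)\le V\Delta_0$, $S(W_k)\ge W_k\Delta_k$ and $p<1/2$, we obtain

$$\Delta_k\le\Big(\frac V{W_k}\Big)^p\Big(\Delta_0+\frac{2p}{1-2p}R\sqrt{b/V}\Big).$$

Finally, $W_k\ge(k+1)(1-c_2)/G^2$, so the choice $V=\nu(1-c_2)/G^2$ proves (8). □

For small $c_1$, the exponent $p$ is poor. Geometrically spaced restarts, a familiar device for other first-order methods (see Roulet & d'Aspremont 2020), repair this without any knowledge of the problem.

**Theorem 2.** *Run Algorithm 1 in stages $j=0,1,\dots$ of $m_j=\lceil2^{pj/2}\rceil$ iterations, resetting the direction to $-g$ at the start of each stage. Then $\Delta_k=O(GR/\sqrt k)$. If also $F(\theta)-F(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$ on the initial sublevel set, then $\Delta_k=O(G^2/(\mu k))$. The hidden constants depend only on $c_1$ and $c_2$.*

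*Proof.* Let $E_j$ be the error at the start of stage $j$, and let $R_j\le R$ be the corresponding radius. Equation (8) with $\nu=(m_j+1)/2$ gives

$$E_{j+1}\le2^{-p}\big(E_j+AGR_j\sqrt{2/m_j}\big).$$

Since $E_0\le GR$, it follows that $E_j=O(GR\,2^{-pj/4})$.

Under the growth condition, $R_j^2\le2E_j/\mu$ and $E_0\le2G^2/\mu$. With $\eta=2^{p/4}-1$, the second term in parentheses is then at most $\eta E_j+A^2G^2/(\eta\mu m_j)$. Thus $E_{j+1}\le2^{-3p/4}E_j+O(G^22^{-pj/2}/\mu)$, and so $E_j=O(G^22^{-pj/2}/\mu)$.

An iterate in stage $j$ has index $k=O(2^{pj/2})$ and error at most $E_j$, which proves both claims. □

These are the optimal orders for black-box nonsmooth minimization (Nemirovski & Yudin 1983), although we count line searches rather than oracle calls. The growth condition holds for (1), with $\mu$ independent of $\epsilon\in[0,1]$, whenever the examples span $\mathbb R^N$. In that case $f$ is strongly convex on bounded sets.

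## Comparison of the Exact and Smoothed Penalties

So far, the three penalties have the same guarantees. We now separate them. The relevant difference is that a kink offers only finitely many limiting gradients, whereas a smoothed kink offers a continuum.

### Linear convergence without smoothing

**Theorem 3.** *Suppose that*

1. *$F(\theta)-F(\theta^*)\ge\alpha\|\theta-\theta^*\|$ for some $\alpha>0$ and all $\theta$, and*
2. *there is a finite set $Q$ such that $\operatorname{dist}(g(\theta),Q)\to0$ as $\theta\to\theta^*$.*

*Then for every bounded set of starting points there is an $n_0$ such that all Wolfe runs from this set satisfy $\Delta_k\le2^{-\lfloor k/n_0\rfloor}\Delta_0$.*

Condition 2 holds for a maximum of finitely many $C^1$ functions when $g$ is the gradient of an active piece. Both conditions hold for polyhedral functions with a unique minimizer. This includes L₁ regularized hinge loss and absolute loss problems whose solution is unique.

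They also hold for CG-L1 when $\beta>\|\nabla f(0)\|_\infty$. In that case $\theta^*=0$, $\alpha=\beta-\|\nabla f(0)\|_\infty$ and $Q=\nabla f(0)+\beta\{-1,0,1\}^N$.

*Proof.* Take $G$ and $R$ to be bounds valid for all the starting points. Since $\alpha\|z_k\|\le\Delta_k\le g_k^\top z_k$, we have $\|g_k\|\ge\alpha$. By (5), each iteration therefore adds at most $\alpha^{-2}$ to $\|u\|^2$.

We will show that $u_k$ stays bounded. For a fixed finite system of inequalities, boundedness results of this kind are due to Block and Levin (1970) and Amaldi and Hauser (2005). Our gradients only approach a finite set, so we use the following fact instead.

**Fact 1.** *There are $U_0,\delta>0$ such that the following holds for all these runs. Suppose that $U=\|u_j\|\ge U_0$ and $\Delta_j\le\delta$, and that $k>j$ is the first index with $\|u_k-u_j\|>U/2$. Then $\|u_k\|\le U$.*

*Proof of Fact 1.* Assume $U\ge8/\alpha$. We first bound $W=\sum_{i=j+1}^kw_i$. For $j\le i<k$ we have $u_i^\top u_j\ge U^2/2$ and $\|u_i\|\le3U/2$. Consequently $\|u_k\|\le2U$. Moreover, $\sum_{i=j}^{k-1}h_iu_i=z_j-z_k$ has norm at most $2\Delta_j/\alpha$. Taking its inner product with $u_j$ gives

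$$\sum_{i=j}^{k-1}h_i\le\frac{4\Delta_j}{\alpha U}\le\frac{\Delta_j}2.$$

By (6), $\Delta_k\ge\Delta_j/2$. Equation (7) now gives $W\Delta_j/2\le3U\Delta_j/\alpha+9U\Delta_j/\alpha$. Hence

$$W\le TU,\qquad\text{where }T=24/\alpha.$$

Suppose the fact is false. Then there is a sequence of such index pairs, possibly from different runs, with $U\to\infty$, $\Delta_j\to0$ and $\|u_k\|>U$. Summing (5) gives $\sum_{i=j+1}^k\|u_i-u_{i-1}\|^2<2TU$, so

$$\max_{j<i\le k}\|u_i-u_{i-1}\|/U\to0.\tag{9}$$

For each pair, let $v:[0,T]\to\mathbb R^N$ be the polygonal path through $u_j/U,\dots,u_k/U$ that moves with velocity $g_i$ for time $w_i/U$, and is constant after time $W/U$. It is $G$-Lipschitz, it satisfies $\|v\|\le2$, and $\|v(T)-v(0)\|>1/2$.

Assign each $g_i$ to a nearest point of $Q$. Let $\chi_q(t)$ indicate that the current velocity is assigned to $q$, with $\chi_q=0$ after time $W/U$. Since $\|z_i\|\le\Delta_j/\alpha\to0$, condition 2 gives

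$$v'-\sum_{q\in Q}\chi_q\,q\to0\quad\text{uniformly}.$$

Together with $g_i^\top u_i=1$ and (9), it also gives $\chi_q|q^\top v|\to0$ uniformly.

Pass to a subsequence along which $v$ converges uniformly to a Lipschitz path $\bar v$, and each $\chi_q$ converges weakly in $L^2[0,T]$ to some $\bar\chi_q\ge0$. In the limit, almost everywhere,

$$\bar v'=\sum_q\bar\chi_q\,q,\qquad\bar\chi_q\,|q^\top\bar v|=0.$$

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence $\bar\chi_q\,q^\top\bar v'=0$ almost everywhere. Summing over $q$ gives $\|\bar v'\|^2=0$, which contradicts $\|\bar v(T)-\bar v(0)\|\ge1/2$. □

We return to the theorem. By Theorem 1, there is a $k_0$ such that $\Delta_k\le\delta$ for all $k\ge k_0$ in all the runs. Let

$$U_1=\max\{U_0,\sqrt{k_0+1}/\alpha\}+1/\alpha.$$

Then $\|u_k\|\le U_1$ for $k\le k_0$.

Now suppose that $j\ge k_0$ and $\|u_j\|\le U_1$. If $\|u_j\|<U_0$, then $\|u_{j+1}\|\le U_1$. Otherwise, the norm stays at most $3U_1/2$ until the index $k$ of Fact 1, if that index exists, and there it is again at most $U_1$. By induction, $\|u_k\|\le\bar U:=3U_1/2$ for all $k$.

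Equations (4) and (7) now give, for all $0\le j<k$,

$$(k-j)\frac{1-c_2}{G^2}\,\Delta_k\le\Big(\frac{2\bar U}\alpha+\frac{\bar U^2}{c_1}\Big)\Delta_j.$$

So the error halves within a fixed number $n_0$ of iterations. □

### Slow convergence with smoothing

Consider the dataset of four examples in which each of $(1,0)$ and $(0,1)$ appears once with each label. Here

$$f(\theta)=\ell(\theta_1)+\ell(\theta_2),\qquad\ell(x)=\log(1+e^x)+\log(1+e^{-x}).$$

Since $\nabla f(0)=0$, Theorem 3 applies to CG-L1 for every fixed $\beta>0$.

**Theorem 4.** *There is a $\kappa>0$, depending only on $c_1$ and $c_2$, with the following property. For every $K$, this dataset admits a Wolfe run with*

$$\Delta_k\ge\kappa\,GR\,(k+1)^{-p}\ge\kappa\,\Delta_0(k+1)^{-p}\qquad\text{for all }k\le K,$$

*in each of the following settings:*

*(a) CG-epsL1 or CG-Huber, with any fixed $\beta>0$, any sufficiently small $\epsilon>0$, and $\theta^{(0)}=\epsilon^{1/4}(2,-1)$;*

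*(b) CG-L1, with any sufficiently small $\beta>0$, and $\theta^{(0)}=(2,-1)/\beta$.*

*Proof.* The run will circle the optimum. Powell (1977) observed that the Fletcher–Reeves direction can remain almost orthogonal to the gradient in two dimensions. To obtain the exact exponent, we make one Wolfe condition nearly tight while the direction turns, and the other nearly tight while the iterate moves. We first build an idealized run, in which steps of length zero are allowed.

**Fact 2.** *There are points $\xi_k\in\mathbb R^2$ with $\xi_0=(2,-1)$, subgradients $g_k$ of $\|\cdot\|_1$ at $\xi_k$, and numbers $h_k\ge0$, such that $\xi_{k+1}=\xi_k-h_ku_k$ with $u_k$ given by (3), and:*

- *$a_k<c_2$ for all $k$;*
- *if $h_k>0$, then $\|\xi_k\|_1-\|\xi_{k+1}\|_1>c_1h_k$;*
- *if $h_k=0$, then $a_{k+1}>c_1$;*
- *$\|\xi_k\|_1\ge\kappa'(k+1)^{-p}$ for some $\kappa'=\kappa'(c_1,c_2)>0$.*

*Proof of Fact 2.* We have $g_0=(1,-1)$ and $u_0=(\frac12,-\frac12)$. Take $h_0=2$, so that $\xi_1=(1,0)$ and the norm drops by $h_0$. From then on, the run visits the four half-axes in counterclockwise order. During a *visit*, the point stays fixed and only $u$ changes.

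**Updates.** Rotate coordinates so that the current visit is at $(r,0)$ with $r>0$. Write $u=(\lambda,-\gamma)$ and $e=\lambda-\gamma$. We will maintain $\gamma>0$.

An *update with value $a\in[0,1)$* uses $g=(1,s)$ with $s=(\lambda-a)/\gamma$, so that $g^\top u=a$. By (3), its weight is $w=(1-a)/(1+s^2)\le1$, and its effect is

$$\lambda\leftarrow\lambda+w,\qquad\gamma\leftarrow\gamma-sw,\qquad e\leftarrow e+(1-a)\frac{1+s}{1+s^2}.\tag{10}$$

It increases $\|u\|$ by (5), and it increases $e$ by less than 2.

Suppose the previous subgradient was $(1,s')$ with $-1\le s'<1$, and that $e<a$. Then $s<1$. Since $\lambda-s'\gamma=1$, we also have $s=s'+(1-a)/\gamma>s'$, and the new value of $\gamma$ is $\gamma(1+ss')/(1+s^2)>0$. So such an update uses a valid subgradient, increases $s$, and keeps $\gamma$ positive.

**Moves.** We end each visit in a state with $e>c_1$. Let $L$ denote the value of $\gamma$ at that time. The step $h=r/\lambda$ leads to $(0,r')$, where

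$$r'=\frac{rL}{L+e},\qquad r-r'=eh>c_1h.\tag{11}$$

In the coordinates of the next visit, $u=(-L,-L-e)$. That visit begins with an *entry update* of value $0$. It has $s=-L/(L+e)\in(-1,0)$, so it is valid and keeps $\gamma$ positive.

**Constants.** Let $c'=(2c_1+c_2)/3$ and $c''=(c_1+2c_2)/3$. Fix a closed interval $I\subset(1-c'',1-c')$ of positive length. Choose $B>0$ so that every real number at least $B$ is a sum of elements of $I$, and put $m=\lceil(B+3)/\min I\rceil$. Finally, let

$$L_0>\max\{3/(c_2-c_1),\ B+2,\ 2(m+2)\}$$

be a sufficiently large constant. All of these depend only on $c_1$ and $c_2$.

**Initial visits.** After the entry update (which the first visit omits), perform updates of value $c'$ as long as $e<c'$. Since $s$ increases, the increments of $e$ in (10) are bounded below, so the visit ends. At that time $c'\le e=1-(1-s)\gamma<1$.

Each entry update adds at least $1/2$ to $\|u\|^2$, and $\|u\|^2\le2(L+1)^2$ at departure. Hence some visit ends with $L\ge L_0$. We then switch to the following rule.

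**Main visits.** Suppose the previous visit ended with $L\ge L_0$ and $e\ge e^*:=c_1+1/L$. This holds at the switch, because $e^*<c'$. After the entry update, $e<-2L+2<-B-2$. Perform *regular* updates, of value $c_2-1/L$, until $e$ first lies in $[-B-2,-B)$. The remaining distance $e^*-e$ then lies in $(B,B+3)$, so it is a sum of at most $m$ elements of $I$.

We realize each summand as the increment of one update with value in $[c',c'']$. To see that this is possible, note that the states involved have $-B-2\le e<c'$ and $\gamma^2+(\gamma+e)^2=\|u\|^2\ge2L^2$. Thus $\gamma\ge L-B-2$, and $s=1-(a-e)/\gamma\to1$ uniformly as $L\to\infty$. The increment in (10) is continuous in $a$ and tends uniformly to $1-a$. For $L_0$ large enough, it therefore takes every value in $I$.

The visit thus ends with $e=e^*$ and some $\gamma=L'$. By (10), the total weight of its updates equals the change in $\lambda$, which is

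$$\Omega=L'+e^*+L\ge L.$$

The increase of $\|u\|^2$ during the visit is at most

$$L'^2+(L'+e^*)^2-L^2-(L+e^*)^2=2(L'-L)\Omega.$$

All but at most $m+1$ of the updates are regular. So, by (5), the same increase is at least $(1+c_2-1/L)\Omega-(m+1)$. Therefore

$$L'-L\ge\frac{1+c_2}2-\frac{m+2}{2L}\ge\frac14.\tag{12}$$

In particular $e^*\ge c_1+1/L'$, so the rule can be applied again.

**The rate.** Let $L_j$ and $r_j$ be the values of $L$ and $r$ on arrival at the $j$-th main visit. Equation (12) gives first $L_j\ge j/4$, and then $L_j\ge(1+c_2)j/2-O(\log(j+1))$. By (11),

$$\log\frac{r_j}{r_{j+1}}\le\frac{c_1}{L_j}+\frac1{L_j^2}\le\frac{2p}j+O\Big(\frac{\log(j+1)}{j^2}\Big).$$

So $r_j$ is at least a positive constant times $j^{-2p}$. Since all weights are at most 1, visit $j$ contains at least $L_j\ge j/4$ iterations. Iteration $k$ therefore occurs no later than main visit $O(\sqrt k)$, which proves the last property in Fact 2. The other three hold by construction. □

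We now turn the idealized run into a Wolfe run. Let $\phi_n$ be even convex functions, continuously differentiable away from $0$, such that $\phi_n\to|\cdot|$ pointwise and $\phi_n'(0+)\to0$. By convexity, $\phi_n\to|\cdot|$ locally uniformly, and $\phi_n'\to\operatorname{sign}$ locally uniformly away from $0$. Hence for each $s\in(-1,1)$ there are nonzero points $\zeta_n(s)\to0$ with $\phi_n'(\zeta_n(s))\to s$. If $s'<s$, then $\zeta_n(s')<\zeta_n(s)$ for large $n$.

Run the method on $F_n(\theta)=\phi_n(\theta_1)+\phi_n(\theta_2)$ from $(2,-1)$. This function is invariant under the quarter turns used above. Suppose that idealized iterate $k+1$ uses the subgradient $(1,s)$ in the coordinates of its visit. Then choose $h_k$ so that the new iterate has second coordinate $\zeta_n(s)$ in those coordinates.

By induction on $k$, the steps, iterates, gradients and vectors $u_k$ converge to their idealized values as $n\to\infty$. For large $n$ and all $k\le K$, we verify (4):

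- We have $a_{k+1}<c_2$, because this holds strictly in the limit.
- If the idealized step is positive, then so is the actual step, and the decrease condition again holds by strictness.
- If the idealized step is zero, then the actual step is $(\zeta_n(s)-\zeta_n(s'))/(\gamma+o(1))>0$, where $s'<s$ belongs to the previous iterate. The decrease condition follows from $a_{k+1}>c_1$ and the left inequality in (6), which uses only convexity.

So this is a Wolfe run. Moreover $\Delta_k\to\|\xi_k\|_1$, $R\to3$ and $G\to\sqrt2$. The claimed bound therefore holds for large $n$ with $\kappa=\kappa'/5$.

Finally, Wolfe runs and the ratio $\Delta_k/(GR)$ are preserved when we rescale $\theta$, rescale $F$, or add a constant to $F$. For (a), take $\rho=\epsilon^{1/4}$ and

$$\phi(x)=\frac{\ell(\rho x)-\ell(0)+\beta\psi(\rho x)}{\beta\rho},\qquad\epsilon\to0.$$

For (b), take $\phi(x)=\beta\,\ell(x/\beta)+\beta|x|$ with $\beta\to0$. Both families satisfy the hypotheses on $\phi_n$. □

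### Discussion of the results

Theorem 4 shows that the exponent in Theorem 1 cannot be improved for any of the three penalties. For a *fixed* problem, however, the penalties differ. Fix the four-example dataset and $\beta>0$, and let the start range over the unit ball. Every Wolfe run of CG-L1 reduces the error to a fraction $\tau$ of its initial value in $O(\log(1/\tau))$ iterations. For CG-epsL1 and CG-Huber, the worst case over $\epsilon\in(0,1]$ and over Wolfe runs is $\Theta(\tau^{-(1+c_2)/c_1})$ iterations.

The choice of formula matters. Consider Polak–Ribière, with the usual safeguard of resetting to $-g$ whenever the direction is not a descent direction. It can follow the zigzag that Asl and Overton (2020) studied for gradient descent.

To see this, take the single example $\mathbf x=(0,1)$, $y=1$, with the exact penalty and $\beta=1/2$. Start at $(\eta,\log\frac53)$, and let each step along $-g_k$ multiply $\theta_1$ by $-\eta$. Then $\theta_2$ moves by $O(\eta)$ in total, so $g_k=\beta((-1)^k,\frac14)+O(\eta)$. For small $\eta>0$, these are Wolfe steps. Each Polak–Ribière direction has slope $\beta^2(\frac{30}{17}-\frac{17}{16})+O(\eta)>0$ and is reset. The run therefore converges to a point near $(0,\log\frac53)$, although the optimum is $0$.

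Our results have three limitations. They count iterations, not the trial points inside a line search. The lower bound uses unfavorable Wolfe steps, which a particular line search routine need not choose. Finally, for the logistic loss, Theorem 3 covers only the case $\beta>\|\nabla f(0)\|_\infty$, in which the solution is zero. Theorems 1 and 2 apply to every dataset, but we have not determined the exact rate on a fixed dataset with a nonzero solution.

## Conclusions

We asked what conjugate gradient gains from smoothing the L₁ penalty. For the Dai–Yuan method with Wolfe steps, smoothing is not needed for convergence. The worst-case rate that holds uniformly in the smoothing parameter is exactly $k^{-c_1/(1+c_2)}$, the same as for the exact penalty, and restarts raise it to the optimal nonsmooth orders. At a sharp, piecewise smooth minimum, the method converges linearly, and smoothing can forfeit this guarantee.
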